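# Randomized Quasi-Monte Carlo for Quantiles: The Optimal Order of Nonadaptive Error in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much randomized quasi-Monte Carlo (RQMC) can gain over Monte Carlo in estimating the $p$-quantile of a function of $d$ uniform inputs. Errors are measured on the probability scale, and the response obeys a weighted gradient bound $L\ge 8$. When $np(1-p)\ge1$, the smallest worst-case mean squared error obtainable from $n$ nonadaptive evaluations has order $n^{-1}\min\{p(1-p),L/R(n)\}$, where $R(n)$ is the radius at which a weighted Euclidean ball first contains $n$ nonzero integer points. The constants are absolute, so the result holds jointly in the sample size, the dimension and the weights. Monte Carlo attains the first term of the minimum, and the sample quantile of a randomized rank-1 lattice attains the second. Under similar conditions we find the optimal order of the variance constant when a point set of fixed size is randomized many times. With equal weights, the same limit on RQMC's gain holds for linear responses, after averaging over directions and integrating over thresholds.

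## 1 INTRODUCTION

Let $Y=w(\mathbf U)$ be the output of a simulation driven by a uniform vector $\mathbf U$ on $[0,1]^d$, and let $F$ be its cumulative distribution function (CDF). For $0<p<1$, the $p$-quantile $\xi=F^{-1}(p)$ is a standard measure of risk in finance and in nuclear safety. *Monte Carlo* (MC) estimates it from $n$ evaluations of $w$ with *mean squared error* (MSE) of order $1/n$. *Randomized quasi-Monte Carlo* (RQMC) tries to do better by spreading the evaluations more evenly.

Kaplan, Li, Nakayama and Tuffin [11] randomize a set of $m$ points $r$ times and invert the pooled empirical CDF. They state a central limit theorem (CLT) as $r\to\infty$ with $m$ fixed. The rate in $r$ is that of MC, so the whole benefit of RQMC lies in a variance constant. Their experiments show that this constant worsens when the same model is written with $d=22$ inputs instead of $d=3$. How small can the error be made, for a given budget and a given dimension?

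Earlier work mainly gives rates for fixed $d$. Scrambled nets integrate the indicator of a regular set with variance $O(n^{-1-1/d})$ [8]. He and Wang [9] obtain a deterministic quantile error of $O(n^{-1/d})$, and their preprint conjectures an MSE of $o(1/n)$ for RQMC quantiles. Conditioning improves the rate when suitable conditional CDFs can be computed [18]. For Lipschitz responses, [4] and [7] find optimal fixed-dimension rates for deterministic adaptive algorithms. Such rates say little about a case like $m=4096$ and $d=22$, where $m^{1/d}<1.5$.

Our main result covers all $n$ and $d$ together. We consider a class $\mathcal W(L)$ of responses defined by a weighted gradient bound, and all *nonadaptive* estimators, meaning those whose evaluation points do not depend on the responses. For $L\ge8$ and $np(1-p)\ge1$, we prove

$$
\inf_{\widehat\xi}\ \sup_{w\in\mathcal W(L)}E\big[(F(\widehat\xi)-p)^2\big]\ \asymp\ \frac1n\min\Big\{p(1-p),\ \frac{L}{R(n)}\Big\}. \tag{1}
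$$

Here $\asymp$ hides only absolute constants, and $R(n)$ is the $n$th smallest weighted length of a nonzero integer vector. For equal weights, Theorem 1.1 of [15], with smoothness 1 and the Euclidean norm, gives

$$
R(n)\asymp
\begin{cases}
1, & n\le d,\\
\sqrt{\log n\,/\log(1+d/\log n)}, & d<n\le 2^d,\\
\sqrt d\; n^{1/d}, & n\ge 2^d.
\end{cases} \tag{2}
$$

The second term in (1) is attained by the estimator of [11] on a suitably randomized lattice. Fitting a surrogate, reweighting, or any other processing of nonadaptive data can therefore improve the worst case by at most a constant factor over the better of MC and this lattice estimator. We also obtain three companion results.

- For $L\ge24$ and $mp(1-p)\ge1$, the best worst-case variance of the CDF estimator at $\xi$, which governs the CLT of [11], has the order (1) with $n=m$.
- For equal weights and $m\le2^d$, the same orders hold when the inputs are normal.
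- For equal weights, linear responses already limit the gain of every RQMC scheme to order $R(m)$, after averaging over directions and integrating over thresholds. At $m=4096$ and $d=22$, that gain is below 10.

Several of our tools are known. Drawing a generating vector at random from a good set goes back to [2]; see also [14]. Jittered lattices are studied in [20], and the tent map in [10]. Dimension-explicit upper bounds for randomized integration appear in [12]. Our lower bound builds on the Schur-product technique for deterministic integration [19, 13], which we recast as a monotone shift of a Gaussian matrix that the estimator cannot observe. To our knowledge, matching bounds for quantiles that are uniform in $n$ and $d$ are new.

Section 2 sets up the problem, and Section 3 records the MC benchmark. Section 4 constructs and analyzes the lattice scheme. Section 5 proves the lower bounds, and Section 6 treats linear responses. Section 7 evaluates some of the bounds, and Section 8 concludes.

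## 2 MATHEMATICAL BACKGROUND

Fix *weights* $1=\gamma_1\ge\gamma_2\ge\dots\ge\gamma_d>0$, and put

$$|\mathbf x|_\gamma=\Big(\sum_{j=1}^d x_j^2/\gamma_j^2\Big)^{1/2}.$$

With *equal weights* this is the Euclidean norm $|\mathbf x|$. The letters $c$ and $C$ denote positive absolute constants, whose values may change.

We measure the error of an estimator $\widehat\xi$ by

$$\mathrm{MSE}_F[\widehat\xi]=E\big[(F(\widehat\xi)-p)^2\big].$$

If $F$ has derivative $f(\xi)>0$ at $\xi$, then $F(y)-p$ equals $f(\xi)(y-\xi)$ to first order.

Let $\mathcal W(L)$ consist of the Borel functions $w$ for which $F$ is continuous, $v=F\circ w$ lies in the Sobolev space $H^1((0,1)^d)$, and

$$E\big[\,|\nabla v(\mathbf U)|_\gamma^2\ \big|\ v(\mathbf U)\big]\le L^2\quad\text{almost surely.} \tag{3}$$

Note that $v(\mathbf U)$ is uniform on $[0,1]$. A small $\gamma_j$ forces input $j$ to have little influence. The class is unchanged by strictly increasing transformations of the output.

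**Example 1** If $w$ is Lipschitz with $|\nabla w|_\gamma\le K$, and $Y$ has a density bounded by $f_{\max}$, then $w\in\mathcal W(Kf_{\max})$. For a unit vector $\boldsymbol\theta$, the density of $\boldsymbol\theta\cdot\mathbf U$ is at most $\sqrt2$ [3]. So with equal weights, every nonconstant linear response lies in $\mathcal W(\sqrt2)$, whatever $d$ is.

### 2.1 Sampling Schemes

A *nonadaptive estimator* evaluates $w$ at $n$ random points whose joint law does not depend on $w$. It may return any measurable function of the points, the responses and further random numbers.

An *RQMC scheme of size $m$* starts from a base point set, which may itself be drawn at random once. Given the base set, it produces $r$ independent and identically distributed (i.i.d.) sets $\{\mathbf X_i^{(k)}:1\le i\le m\}$, $1\le k\le r$, in which each point is uniform on the cube. With $n=rm$, the *pooled estimators* of [11] are

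$$\widetilde F_{m,r}(y)=\frac1n\sum_{k=1}^r\sum_{i=1}^m I\big(w(\mathbf X_i^{(k)})\le y\big),\qquad \widetilde\xi_{m,r}=\widetilde F_{m,r}^{-1}(p). \tag{4}$$

Let $\psi_m^2(y)=\operatorname{Var}[\widetilde F_{m,1}(y)]$. For a fixed base set and $f(\xi)>0$, the CLT of [11] reads

$$\sqrt r\,(\widetilde\xi_{m,r}-\xi)\Rightarrow N\big(0,\ \psi_m^2(\xi)/f^2(\xi)\big)\quad\text{as }r\to\infty. \tag{5}$$

For a random base set, this holds conditionally, and $\psi_m^2(\xi)$ is the mean of the conditional constant. We use (5) only to interpret our results.

### 2.2 The Radius $R(m)$

Let $R(m)$ be the $m$th smallest of the numbers $|\mathbf h|_\gamma$, $\mathbf h\in\mathbb Z^d\setminus\{\mathbf0\}$, counted with multiplicity. Then

$$1\le R(m)\le\lceil m/2\rceil,\qquad R(2m)\le3R(m). \tag{6}$$

Multiples of the first unit vector give the bound $\lceil m/2\rceil$. For the last bound, take the more than $m$ vectors with $|\mathbf h|_\gamma\le R(m)$, and replace $h_1$ by $2h_1$ or by $2h_1+1$.

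**Example 2** Let $\gamma_j=j^{-a}$ with $a>0$, and suppose that $m\ge2$ and $d\ge\log_2(m+1)$. Then $R=R(m)$ has order $(\log m)^{a+1/2}$, with constants depending only on $a$. Binary vectors in the first $\lceil\log_2(m+1)\rceil$ coordinates give the upper bound. For the lower bound, every $\beta>0$ satisfies

$$\log m\le\beta R^2+\sum_{j\ge1}\log\sum_{k\in\mathbb Z}e^{-\beta j^{2a}k^2}\le\beta R^2+C_a\beta^{-1/(2a)},$$

by comparison with an integral. Now take $\beta=R^{-4a/(2a+1)}$.

## 3 MONTE CARLO

The MC estimator $\widehat\xi_{\mathrm{MC},n}$ is the $k$th smallest of $n$ independent responses, where $k=\lceil np\rceil$. For continuous $F$, the variable $F(\widehat\xi_{\mathrm{MC},n})$ has a beta distribution with parameters $k$ and $n+1-k$.

Suppose that $np(1-p)\ge1$. Then $k\le2np$ and $n+1-k\le2n(1-p)$, so the variance is at most $4p(1-p)/n$. The mean is within $1/n$ of $p$. Hence

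$$\mathrm{MSE}_F[\widehat\xi_{\mathrm{MC},n}]\le5p(1-p)/n. \tag{7}$$

## 4 AN RQMC SCHEME BASED ON RANDOM LATTICES

Let $m$ be an odd prime and $R=R(m)$. Let $\Lambda(x)=2\operatorname{dist}(x,\mathbb Z)$ be the *tent map*, applied to vectors coordinatewise. It preserves the uniform distribution. The scheme has three steps.

1. Draw $\mathbf z$ uniformly from those vectors in $\{0,\dots,m-1\}^d$ for which $\mathbf h\cdot\mathbf z\not\equiv0\pmod m$ whenever $\mathbf h\in\mathbb Z^d$ and $0<|\mathbf h|_\gamma<R$.
2. Draw i.i.d. uniform vectors $\mathbf W_1,\dots,\mathbf W_m$, and form the base points $\mathbf u_i=(i\mathbf z+\mathbf W_i)/m$.
3. Draw i.i.d. uniform shifts $\mathbf S_1,\dots,\mathbf S_r$, and set $\mathbf X_i^{(k)}=\Lambda(\mathbf u_i+\mathbf S_k)$.

Step 1 involves at most $(m-1)/2$ pairs $\pm\mathbf h$, and none of them vanishes modulo $m$, by (6). Each pair excludes a fraction $1/m$ of the candidates. More than half of all $\mathbf z$ therefore qualify, so rejection sampling takes fewer than two trials on average. The scheme does not depend on $p$ or $L$.

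### 4.1 Finite-Sample Properties of the Pooled Estimator

**Theorem 1** For every odd prime $m$, every $r\ge1$, $0<p<1$ and $w\in\mathcal W(L)$, the lattice scheme satisfies

$$\psi_m^2(\xi)\le\frac1m\min\Big\{2p(1-p),\ \frac{3L}{2R(m)}\Big\},\qquad \mathrm{MSE}_F[\widetilde\xi_{m,r}]\le\frac{27L}{rm\,R(m)}. \tag{8}$$

The proof uses two lemmas. Let $Q(\phi)$ be the average of $\phi$ over the $n=rm$ points.

**Lemma 1** Let $\phi$ be square integrable, and let $\widehat g(\mathbf h)$ be the Fourier coefficients of $g=\phi\circ\Lambda$. Then

$$\operatorname{Var}[Q(\phi)]\le\frac2n\sum_{\mathbf h\ne\mathbf0}\min\Big\{1,\frac{|\mathbf h|_\gamma^2}{R^2}\Big\}|\widehat g(\mathbf h)|^2. \tag{9}$$

In particular,

$$\operatorname{Var}[Q(\phi)]\le\frac2n\operatorname{Var}[\phi(\mathbf U)],\qquad \operatorname{Var}[Q(\phi)]\le\frac{2}{\pi^2R^2n}\,E|\nabla\phi(\mathbf U)|_\gamma^2, \tag{10}$$

the second bound holding for $\phi\in H^1$.

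*Proof.* Apply Parseval's identity in the shift, as in [16]. This gives $\operatorname{Var}[Q(\phi)]=n^{-1}\sum_{\mathbf h\ne\mathbf0}G(\mathbf h)|\widehat g(\mathbf h)|^2$, where

$$G(\mathbf h)=\frac1mE\Big|\sum_{i=1}^me^{2\pi\mathrm i\,\mathbf h\cdot\mathbf u_i}\Big|^2=1-\kappa(\mathbf h)+m\,\kappa(\mathbf h)\,P(\mathbf h\cdot\mathbf z\equiv0 \bmod m).$$

Here $\kappa(\mathbf h)=\prod_j\operatorname{sinc}^2(\pi h_j/m)$ and $\operatorname{sinc}x=(\sin x)/x$.

If $\mathbf h\neq\mathbf0$ vanishes modulo $m$, then $\kappa(\mathbf h)=0$. Otherwise the probability is at most $2/m$. In both cases $G(\mathbf h)\le2$.

If $0<|\mathbf h|_\gamma<R$, the probability is zero. Since $\operatorname{sinc}^2x\ge1-x^2/3$ and $R\le2m/3$, we then have

$$G(\mathbf h)\le\frac{\pi^2|\mathbf h|^2}{3m^2}\le\frac{2|\mathbf h|_\gamma^2}{R^2}. \tag{11}$$

This proves (9) and the first bound in (10). If $\phi\in H^1$, then $g$ is in $H^1$ of the torus, and $4\pi^2\sum|\mathbf h|_\gamma^2|\widehat g(\mathbf h)|^2=\int|\nabla g|_\gamma^2=4\int|\nabla\phi|_\gamma^2$. This gives the second bound. ∎

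A uniform variance bound for indicators would control the quantile's MSE only up to a logarithm. The next lemma avoids that loss by using ramp functions for large deviations.

**Lemma 2** Let $V_1,\dots,V_n$ be uniform on $[0,1]$, with any dependence. Put $\Delta(\phi)=n^{-1}\sum_i\phi(V_i)-\int_0^1\phi$ and $D(q)=\Delta(I_{[0,q]})$. Let $T$ be the $\lceil np\rceil$th smallest $V_i$ minus $p$. Suppose that, for some $\varepsilon>0$,

$$E[\Delta(\phi)^2]\le\frac2n\int_0^1\phi^2\ \text{ for bounded }\phi,\qquad E[\Delta(\phi)^2]\le\frac{2\varepsilon^2}n\int_0^1(\phi')^2\ \text{ for Lipschitz }\phi.$$

Then $E[D(p)^2]\le8\varepsilon/(\sqrt3\,n)$ and $E[T^2]\le83\varepsilon/n$.

*Proof.* Let $\phi_t$ equal 1 up to $p$, fall linearly to 0 at $p+t$, and vanish afterwards. On $[0,1]$ we have $\int(\phi_t')^2\le1/t$ and $\int(\phi_t-I_{[0,p]})^2\le t/3$. Hence

$$E[D(p)^2]^{1/2}\le\sqrt{2/n}\,\big(\varepsilon/\sqrt t+\sqrt{t/3}\big).$$

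Taking $t=\sqrt3\,\varepsilon$ proves the first claim.

If $T>t>0$, then $p+t<1$, and fewer than $np$ of the $V_i$ lie in $[0,p+t]$. So $D(p+t)<-t$ and $\Delta(\phi_t)<-t/2$. Chebyshev's inequality, applied to $D(p+t)-D(p)$ and to $\Delta(\phi_t)$, gives

$$P(T>t)\le P\big(D(p)<-t/2\big)+\frac8{nt},\qquad P(T>t)\le\frac{8\varepsilon^2}{nt^3}.$$

Integrate against $2t\,dt$, using the first bound for $t\le\varepsilon$ and the second for $t>\varepsilon$. This yields $E[T_+^2]\le4E[D(p)_-^2]+32\varepsilon/n$.

If $T<-t$, then $D(p-t)\ge t$, and the ramp that falls on $[p-t,p]$ has $\Delta\ge t/2$. The same computation gives $E[T_-^2]\le4E[D(p)_+^2]+32\varepsilon/n$. Add the two bounds and note that $32/\sqrt3+64<83$. ∎

*Proof of Theorem 1.* Let the $V_i$ be the values of $v=F\circ w$ at the $n$ points, so that $T=F(\widetilde\xi_{m,r})-p$. By (3) and the chain rule, $E|\nabla(\phi\circ v)|_\gamma^2\le L^2\int_0^1(\phi')^2$. Thus (10) gives the hypotheses of Lemma 2 with $\varepsilon=L/(\pi R)$. Its conclusions are the bounds in (8) that involve $L$, taking $r=1$ for $\psi_m^2$. The remaining bound is the first part of (10), applied to an indicator. ∎

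When $L$ is known, Theorem 1 also gives a finite-sample *confidence interval*. Put $t^2=54L/(\alpha nR(m))$, and suppose that $t<\min\{p,1-p\}$. By Markov's inequality at the levels $p\pm t$, the interval $[\widetilde F_{m,r}^{-1}(p-t),\widetilde F_{m,r}^{-1}(p+t)]$ covers $\xi$ with probability at least $1-\alpha$.

### 4.2 Responses with Jumps

The mixture model used in [11] is discontinuous. The variance bound extends to such responses through perimeters. For a set $A$ in the cube, let $\operatorname{Per}_\gamma(A)$ be the infimum of $\liminf_k\int|\nabla\phi_k|_\gamma$ over Lipschitz functions $\phi_k\to I_A$ in $L^1$.

**Proposition 1** For any response $w$, the lattice scheme satisfies

$$\psi_m^2(y)\le\frac{0.6\operatorname{Per}_\gamma(\{w\le y\})}{m\,R(m)}.$$

If $w$ is Lipschitz, then $\int\psi_m^2(y)\,dy\le0.6\,E|\nabla w(\mathbf U)|_\gamma/(mR(m))$.

*Proof.* We use Gaussian smoothing, in the manner of [17]. Let $\mathbf Z$ have independent centered normal coordinates with variances $1/(2\pi^2R^2\gamma_j^2)$. Then $Ee^{2\pi\mathrm i\,\mathbf h\cdot\mathbf Z}=e^{-|\mathbf h|_\gamma^2/R^2}$. Let $g=I_{\{w\le y\}}\circ\Lambda$. Because $\min\{1,x\}\le(1-e^{-x})/(1-e^{-1})$ and $g$ takes only the values 0 and 1, (9) gives

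$$\psi_m^2(y)\le\frac{E|g(\mathbf U+\mathbf Z)-g(\mathbf U)|}{(1-e^{-1})\,m}.$$

For Lipschitz $\phi$ and $g=\phi\circ\Lambda$, the numerator is at most

$$E|\mathbf Z\cdot\nabla g(\mathbf U)|=\frac{2}{\pi^{3/2}R}\int|\nabla\phi|_\gamma.$$

Pass to the $L^1$ limit, and use $2/(\pi^{3/2}(1-e^{-1}))<0.6$. The second claim follows from the coarea formula. ∎

### 4.3 Normal Inputs

Many models first form $\mathbf Z=\Phi^{-1}(\mathbf U)$, where the standard normal CDF $\Phi$ acts coordinatewise. Take equal weights. Define $\mathcal W_{\mathrm N}(L)$ in the same way as $\mathcal W(L)$, but with the Gaussian Sobolev space and with gradients taken with respect to $\mathbf Z$.

For example, a lognormal response $\exp(\boldsymbol\theta\cdot\mathbf Z)$ lies in $\mathcal W_{\mathrm N}(1)$ for every $d$ and every $\boldsymbol\theta\ne\mathbf0$. Since $\Phi$ is a contraction, $\mathcal W(L)\subset\mathcal W_{\mathrm N}(L)$. The lower bounds of Section 5 therefore apply to this class as well.

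**Proposition 2** Let $m\le2^d$ be an odd prime. After a change to step 1 of the lattice scheme, every $w\in\mathcal W_{\mathrm N}(L)$ satisfies

$$\psi_m^2(\xi)\le\frac{CL}{mR(m)},\qquad \mathrm{MSE}_F[\widetilde\xi_{m,r}]\le\frac{CL}{rmR(m)}.$$

*Proof.* Put $\lambda(\mathbf h)=\sum_j\log(1+|h_j|)$, and let $\lambda_m$ be its $m$th smallest value over nonzero $\mathbf h$. Then $\log2\le\lambda_m\le\log m\le d$. In step 1, use the vectors with $0<\lambda(\mathbf h)<\lambda_m$. These have all $|h_j|<m$, so $G\le2$ everywhere, as before.

For these vectors, concavity gives $h_j^2/m^2\le|h_j|/m\le\log(1+|h_j|)/\log m$. Together with the first inequality in (11), this shows that $G(\mathbf h)\le4\lambda(\mathbf h)/\lambda_m$ for all $\mathbf h\ne\mathbf0$.

We claim that, for $g=\phi\circ\Lambda$,

$$\sum_{\mathbf h}\lambda(\mathbf h)|\widehat g(\mathbf h)|^2\le C\,E|\nabla(\phi\circ\Phi)(\mathbf Z)|^2. \tag{12}$$

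Both sides are sums over coordinates, so by Parseval's identity it suffices to take $d=1$. We have $\log(1+|h|)\le C\int_0^{1/2}\sin^2(\pi hs)\,ds/s$, and $\Lambda$ is 2-Lipschitz and measure preserving. So the left side of (12) is at most

$$C\iint_{0<a<b<1}\frac{(\phi(b)-\phi(a))^2}{b-a}\,da\,db.$$

With $\omega(s)=s(1-s)$, the numerator is at most $\int_a^b(\phi')^2\omega^{3/2}\cdot\int_a^b\omega^{-3/2}$. Moreover,

$$\frac1{b-a}\int_a^b\omega^{-3/2}\le C\Big(\frac1{b\sqrt a}+\frac1{(1-a)\sqrt{1-b}}\Big).$$

The integral of this bound over $a<s<b$ is at most $C\sqrt{\omega(s)}\log(1/\omega(s))$. The double integral is thus at most $C\int(\phi')^2\omega^2\log(1/\omega)$. Mills' ratio gives $\omega^2\log(1/\omega)\le C\,(\Phi'\circ\Phi^{-1})^2$, which proves (12).

Lemma 2 now applies with $\varepsilon=CL/\sqrt{\lambda_m}$. It remains to show that $R(m)^2\le22\lambda_m$. For $\beta\ge2$,

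$$m\le e^{\beta\lambda_m}\Big(1+2\sum_{k\ge2}k^{-\beta}\Big)^d\le\exp\big(\beta\lambda_m+6d\,2^{-\beta}\big).$$

The choice $\beta=\log_2(4d/\lambda_m)$ gives $\log m\le\lambda_m\log_2(12d/\lambda_m)$.

Let $\ell=\min\{d,\lceil20\lambda_m\rceil\}\le22\lambda_m$ and $y=2d/\ell\ge2$. At least $y^\ell$ vectors have $\ell$ entries equal to $\pm1$ and all others zero. If $\ell=d$, then $y^\ell=2^d\ge m$. Otherwise $\log m\le\lambda_m\log_2(132y)\le20\lambda_m\log y\le\ell\log y$. In both cases $R(m)^2\le\ell$. ∎

## 5 A LOWER BOUND FOR EVERY NONADAPTIVE ESTIMATOR

**Theorem 2** Let $L\ge8$, $np(1-p)\ge1$ and $\delta_0=\min\{p(1-p),L/R(n)\}$. For every nonadaptive estimator $\widehat\xi$ that uses $n$ evaluations, there is a Lipschitz $w\in\mathcal W(L)$ with

$$P\Big(|F(\widehat\xi)-p|\ge10^{-7}\sqrt{\delta_0/n}\Big)\ge\frac14. \tag{13}$$

The output of this $w$ lies in $[0,1]$ and has density between $1/2$ and $3/2$ there.

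We will place the uncertain part of the response in thin bands at a random location, so that few evaluations reach it. Inside the bands, the level set is displaced by a Gaussian field. We then raise this field without changing its value at any evaluation point in the bands. The response changes monotonically, so the effects on $F$ cannot cancel.

*Proof.* Write $R=R(n)$ and $\delta=\delta_0/20000$. By (6) and the hypotheses, $n\delta_0\ge1$.

*Step 1: parameters.* More than $n$ integer vectors have $|\mathbf h|_\gamma\le R$, and their first coordinate takes at most $3R$ values. Setting that coordinate to zero leaves a set $B_0$ of at least $n/(3R)$ distinct vectors, all of length at most $R$. Hence $\lfloor L/8\rfloor|B_0|\ge Ln/(48R)\ge n\delta_0/50$.

Choose integers $1\le J\le L/8$ and $1\le M\le|B_0|$ with the smallest product that is at least $n\delta_0/50$. Reducing by one a factor that exceeds 1 at most halves the product. Therefore

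$$400\,\delta n=n\delta_0/50\le JM\le\max\{1,n\delta_0/25\}\le n\delta_0. \tag{14}$$

Fix $B\subset B_0$ with $|B|=M$. Define the unit vector

$$\mathbf e(\mathbf u')=M^{-1/2}\big(e^{2\pi\mathrm i\,\mathbf h\cdot\mathbf u}\big)_{\mathbf h\in B}\in\mathbb C^M,$$

which depends only on $\mathbf u'=(u_2,\dots,u_d)$. The integral of $\mathbf e\mathbf e^*$ is $M^{-1}$ times the identity matrix.

*Step 2: a family of responses.* For $s\in[0,1)$, let

$$x(\mathbf u)=\Lambda(Ju_1+s),\qquad j(\mathbf u)=\lfloor Ju_1+s\rfloor\bmod J.$$

For each fixed $s$, the variables $x(\mathbf U)$, $j(\mathbf U)$ and $\mathbf U'$ are independent and uniform.

Given Hermitian $M\times M$ matrices $H=(H_0,\dots,H_{J-1})$, put $g_j(\mathbf u')=\mathbf e(\mathbf u')^*H_j\mathbf e(\mathbf u')$. Let $a(\mathbf u)$ be $\frac14+\frac1{16}g_{j(\mathbf u)}(\mathbf u')$, truncated to $[0,\frac12]$. With $b(y)=(\delta-|y-p|)_+$, define $w(\mathbf u)$ as the solution $y$ of

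$$y+a(\mathbf u)\,b(y)=x(\mathbf u). \tag{15}$$

The left side has slope in $[1/2,3/2]$ as a function of $y$, so the solution is unique. We have $w=x$ unless $|x-p|<\delta$. The index $j$ jumps only where $x=0$, so $w$ is Lipschitz.

Given $(j(\mathbf U),\mathbf U')$, the CDF of $Y$ on $[0,1]$ is $y+ab(y)$. Thus

$$F(y)=y+\bar a\,b(y),\qquad\bar a=E[a(\mathbf U)]. \tag{16}$$

Both the conditional and the unconditional densities of $Y$ lie in $[1/2,3/2]$.

Differentiating (15) gives $|\partial_1w|\le4J$, and $|\partial_lw|\le\delta|\partial_lg_j|/8$ for $l\ge2$. By Bayes' formula, the law of $(j(\mathbf U),\mathbf U')$ given $Y$ has density at most 3 with respect to its unconditional law. Since $F'\le3/2$, we obtain

$$E\big[|\nabla v|_\gamma^2\mid v\big]\le36J^2+\frac{27}{256}\,\delta^2\,\Gamma,\qquad\Gamma=\frac1J\sum_j\int|\nabla g_j|_\gamma^2.$$

Now $J\le L/8$ and $\delta R\le L/20000$. So $w\in\mathcal W(L)$ whenever $\Gamma\le8000R^2$.

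*Step 3: a random member of the family.* Let $s$ be uniform. Let the $H_j$ be independent standard Gaussian vectors in the real space of Hermitian matrices, with inner product $\operatorname{tr}(AA')$. Take all of these independent of each other and of the estimator's randomness.

We have $g_j=\operatorname{tr}(H_j\mathbf e\mathbf e^*)$, and $\mathbf e\mathbf e^*$ has norm 1. So $g_j(\mathbf u')$ is standard normal at every $\mathbf u'$. Differentiating the entries of $\mathbf e\mathbf e^*$ gives

$$E[\Gamma]=\frac{4\pi^2}{M^2}\sum_{\mathbf h,\mathbf h'\in B}|\mathbf h-\mathbf h'|_\gamma^2\le\frac{8\pi^2}M\sum_{\mathbf h\in B}|\mathbf h|_\gamma^2<80R^2.$$

By Markov's inequality, $\Gamma\le 8000R^2$ with probability at least $0.99$.

*Step 4: an invisible perturbation.* Condition on all of the estimator's randomness, so that its points are fixed. Call a point *active* if $|x-p|<\delta$ there. This depends on $s$ but not on $H$, and it has probability $2\delta$. By (14), the number $N$ of active points satisfies $P(N>JM/2)\le0.01$.

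Let $\Pi_j$ be the orthogonal projection onto the orthogonal complement of the vectors $\mathbf e(\mathbf u')$ at the active points with index $j$. Set

$$H_j^+=H_j+\Pi_j/\sqrt{JM},$$

and mark with a superscript $+$ all objects built from $(s,H^+)$. Then

$$\eta_j:=g_j^+-g_j=|\Pi_j\mathbf e|^2/\sqrt{JM}$$

lies in $[0,1]$ and vanishes at the active points with index $j$. Hence $w$ and $w^+$ agree at all $n$ points, and the estimator returns the same value for both.

The mean of $\eta_j(\mathbf u')$ over $j$ and $\mathbf u'$ is

$$\bar\eta=(JM)^{-3/2}\sum_j\operatorname{rank}\Pi_j\ge(JM)^{-3/2}(JM-N).$$

Pointwise, $a^+-a\ge\frac1{16}\eta_jI(|g_j|\le3)$. Given $s$, the functions $\eta_j$ are fixed, and $P(|g_j(\mathbf u')|>3)<0.003$. By Markov's inequality, with probability at least $0.99$ the mean of $\eta_jI(|g_j|>3)$ is at most $\bar\eta/2$. So with probability at least $0.98$,

$$\bar a^+-\bar a\ge\frac1{64\sqrt{JM}}. \tag{17}$$

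*Step 5: conclusion.* Every real $y$ satisfies

$$\max\{|F(y)-p|,\ |F^+(y)-p|\}\ge\delta(\bar a^+-\bar a)/4. \tag{18}$$

Indeed, if $|y-p|\le\delta/2$, then (16) gives $F^+(y)-F(y)\ge\delta(\bar a^+-\bar a)/2$. Otherwise $|F(y)-p|\ge\delta/4$.

On the event (17), by (14), the right side of (18) exceeds $10^{-7}\sqrt{\delta_0/n}$. Let $\mathcal A$ and $\mathcal A^+$ be the events in (13) for $w$ and $w^+$. We have shown that $P(\mathcal A)+P(\mathcal A^+)\ge0.98$.

Given $s$, the difference $H^+-H$ is a fixed vector with squared norm $\sum_j\operatorname{rank}\Pi_j/(JM)\le1$. The conditional laws of $H$ and $H^+$ are therefore within total variation distance $2\Phi(1/2)-1<0.4$. So $P(\mathcal A^+)\le P(\mathcal A)+0.4$, and $P(\mathcal A)\ge0.29$.

By Step 3, $P(\mathcal A,\ \Gamma\le8000R^2)\ge0.28$. Average over the estimator's randomness. Fubini's theorem then provides one pair $(s,H)$ for which $w\in\mathcal W(L)$ and (13) holds. ∎

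**Corollary 1** If $L\ge8$ and $np(1-p)\ge1$, then (1) holds with absolute constants, for every dimension and all weights.

*Proof.* Theorem 2 gives the lower bound. Since $n\ge4$, there is an odd prime $m\in(n/2,n]$. By (6) and (8), the lattice scheme with $r=1$ has $\mathrm{MSE}_F\le162L/(nR(n))$. Use this scheme or MC, according to which of this bound and (7) is smaller. ∎

The same order holds for the ordinary MSE, $E[(\widehat\xi-\xi)^2]$, on the subclass whose output has support $[0,1]$ and density in $[1/2,3/2]$. That subclass contains the responses of Theorem 2, and on it the two error scales are comparable.

### 5.1 The Variance Constant for a Fixed Point-Set Size

We return to the regime of [11], where $m$ is fixed and $r\to\infty$. The next result matches the first bound in (8).

**Theorem 3** Let $L\ge24$ and $mp(1-p)\ge1$. For every RQMC scheme of size $m$, there is a $w\in\mathcal W(L)$ with $f(\xi)>0$ and

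$$\psi_m^2(\xi)\ge\frac cm\min\Big\{p(1-p),\ \frac L{R(m)}\Big\}.$$

*Proof.* Apply Theorem 2 to $\widetilde\xi_{m,1}$, with $n=m$ and with $L/3$ in place of $L$. In the notation of Lemma 2, this gives a response in $\mathcal W(L/3)$ with $P(|T|>t)\ge1/4$, where $t=\frac12 10^{-7}\sqrt{\delta_0/m}$. Note that $t\le p(1-p)/2$.

The event $|T|>t$ forces $D(p+t)<-t$ or $D(p-t)\ge t$. Hence $E[D(q)^2]\ge t^2/8$ for one of the levels $q=p\pm t$. It remains to move this variance to the level $p$.

If $q=p-t$, regard $(q,1]$ as a circle, and add a uniformly rotated arc of length $t$ to $[0,q]$. If $q=p+t$, regard $[0,q]$ as a circle, and remove such an arc from it. In both cases we obtain a random set $A$ of length $p$. The mean of $I_A$ over the rotation is a constant plus $\alpha I_{[0,q]}$, with $\alpha\ge1/2$. By Jensen's inequality, some fixed $A$ has $E[\Delta(I_A)^2]\ge t^2/32$.

This $A$ has between one and three boundary points in $(0,1)$. Let $\sigma$ be the distance to these points, taken negative in $A$ and positive outside. It has slopes $\pm1$ and at most three monotone pieces. So the output of the response $\sigma\circ v$ has density at most 3, and this density is a positive constant near 0.

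The $p$-quantile of $\sigma\circ v$ is 0, and its sublevel set there is $\{v\in A\}$, up to a null set. Thus $\psi_m^2(\xi)\ge t^2/32$ for this response. Composing it with its own CDF gives a 3-Lipschitz function of $v$, so it belongs to $\mathcal W(L)$. ∎

## 6 LINEAR RESPONSES

The responses in Section 5 oscillate, so one might hope that RQMC gains more on very smooth ones. We now show that linear responses already impose the same limit.

Take equal weights, and let $w(\mathbf u)=\boldsymbol\theta\cdot\mathbf u$ with $|\boldsymbol\theta|=1$. Consider $\int\psi_m^2(y)\,dy$, which is the asymptotic variance in (5) integrated over $p$ with weight $f(\xi)$. Let $\Psi$ be its mean when $\boldsymbol\theta$ is uniform on the sphere. Let $\Psi_{\mathrm{MC}}$ be the same quantity for $m$ independent points, and put $\rho=\Psi/\Psi_{\mathrm{MC}}$. Then $1/\rho$ is the *variance-reduction factor* of the scheme.

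Let $\mathbf X$ and $\mathbf X'$ be independent and uniform on $[-\frac12,\frac12]^d$. Define

$$a_k=\binom{4k-2}{2k-1}4^{-(2k-1)},\qquad b_d=\sqrt{12/d}\;E|\mathbf X|.$$

Since $|\mathbf X|\ge d^{-1/2}\sum_j|X_j|$, we have $b_d\ge\sqrt3/2$. Also $b_d\to1$ by the law of large numbers.

**Theorem 4** Every RQMC scheme of size $m$ satisfies

$$\rho\ge\frac{\sqrt{6d}}{\pi(d+1)\,m^{1/d}} \tag{19}$$

and, for every integer $k\ge1$,

$$\rho\ge a_k\Big[b_d-\sqrt3\,m\big(e^{-d/18}+(2k/d)^k\big)\Big]. \tag{20}$$

Consequently $\rho\ge1/(500R(m))$. When $m$ is an odd prime, the lattice scheme has $\rho\le5/R(m)$.

For fixed $d$, the exponent in (19) is classical in half-space discrepancy [1]. Lower bounds for spherical caps, including their dependence on $d$, appear in [5, 6]. The idea of discarding the first terms of a power series is also used in [5]. Theorem 4 adds the matching order on the cube throughout the three ranges of (2).

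*Proof.* Translate the cube to be centered at the origin, and let $\mathbf X_1,\dots,\mathbf X_m$ be one randomization. For a continuous symmetric kernel $K$, put

$$\mathcal E(K)=\frac1{m^2}\sum_{i,i'}EK(\mathbf X_i,\mathbf X_{i'})-EK(\mathbf X,\mathbf X').$$

The points are marginally uniform, so $\mathcal E(K)=E\iint K\,d\mu\,d\mu$, where $\mu$ is the empirical measure minus the uniform one. Thus $\mathcal E(K)\ge0$ when $K$ is positive semidefinite. When $K\ge0$ pointwise, dropping the terms with $i\ne i'$ gives

$$\mathcal E(K)\ge m^{-1}EK(\mathbf X,\mathbf X)-EK(\mathbf X,\mathbf X'). \tag{21}$$

Cramér's identity states that

$$\int(\widetilde F_{m,1}-F)^2\,dy=-\frac12\iint|\boldsymbol\theta\cdot(\mathbf x-\mathbf x')|\,d\mu\,d\mu.$$

Averaging over $\boldsymbol\theta$ gives

$$\Psi=\tfrac12E|\theta_1|\;\mathcal E(-|\mathbf x-\mathbf x'|),\qquad\Psi_{\mathrm{MC}}=\tfrac1{2m}E|\theta_1|\;E|\mathbf X-\mathbf X'|.$$

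Let $K_t(\mathbf x,\mathbf x')=e^{-t|\mathbf x-\mathbf x'|^2}$ and $\nu(dt)=t^{-3/2}dt/(2\sqrt\pi)$. Then $|\mathbf x-\mathbf x'|=\int_0^\infty(1-K_t)\,\nu(dt)$. Since $E|\mathbf X-\mathbf X'|\le\sqrt{d/6}$, we obtain

$$\rho\ge m\sqrt{6/d}\int_0^\infty\mathcal E(K_t)\,\nu(dt). \tag{22}$$

*Proof of (19).* The integrand in (22) is nonnegative. By (21), it is also at least $m^{-1}-(\pi/t)^{d/2}$. Integrating this over $t\ge\pi m^{2/d}$ gives (19).

*Proof of (20).* Every term in the expansion

$$K_t(\mathbf x,\mathbf x')=e^{-t|\mathbf x|^2-t|\mathbf x'|^2}\sum_{j\ge0}\frac{(2t\,\mathbf x\cdot\mathbf x')^j}{j!}$$

is positive semidefinite. Let $K_t^\circ$ retain the terms with $j\ge2k$, so that $\mathcal E(K_t)\ge\mathcal E(K_t^\circ)$. Lagrange's form of the Taylor remainder shows that $K_t^\circ\ge0$.

Let $P_k(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is at least $2k$. Let $\vartheta$ be the angle between $\mathbf x$ and $\mathbf x'$. Then

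$$K_t^\circ(\mathbf x,\mathbf x)=P_k(2t|\mathbf x|^2),\qquad K_t^\circ(\mathbf x,\mathbf x')\le P_k(2t|\mathbf x||\mathbf x'|)\cos^{2k}\vartheta\le P_k(td/2)\cos^{2k}\vartheta.$$

The function $P_k$ is the CDF of a gamma variable $\zeta$ with shape $2k$. Hence $\int P_k(\beta t)\,\nu(dt)=E\sqrt{\beta/(\pi\zeta)}=a_k\sqrt\beta$. From (21) and (22) we get

$$\rho\ge a_k\big[b_d-\sqrt3\,m\,E\cos^{2k}\vartheta\big].$$

Hoeffding's inequality gives $P(|\mathbf X|^2<d/24)\le e^{-d/18}$. The even moments of $X_1$ are at most those of a centered normal variable with variance $1/12$. So every unit vector $\mathbf y$ satisfies $E(\mathbf X\cdot\mathbf y)^{2k}\le12^{-k}(2k-1)!!\le(k/12)^k$. Together these give $E\cos^{2k}\vartheta\le e^{-d/18}+(2k/d)^k$, which proves (20).

*Comparison with $R=R(m)$.* Let $\ell=R^2$, which is a positive integer, and let $A=d/\ell$.

Suppose first that $A\ge6000$. An integer vector with $|\mathbf h|\le R$ has $\sum_j|h_j|\le\ell$. Therefore $m\le2^\ell\binom{d+\ell}{\ell}\le(6A)^\ell$. Take $k=2\ell$ in (20). Then

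$$m(2k/d)^k\le(96/A)^\ell\le0.016,\qquad me^{-d/18}\le(6Ae^{-A/18})^\ell\le0.001.$$

The bracket in (20) exceeds $0.8$, and $a_k\ge1/(2\sqrt{2k-1})\ge1/(4R)$. So $\rho\ge1/(5R)$.

Suppose next that $A<6000$. The unit cubes centered at the integer vectors with $|\mathbf h|\le R$ lie in a ball of radius $R+\sqrt d/2\le40R$. Comparing volumes gives $\sqrt d\,m^{1/d}\le40\sqrt{2\pi e}\,R<166R$. Now (19) yields $\rho\ge1/(500R)$.

*The lattice scheme.* Proposition 1 gives $\Psi\le0.6/(mR)$. Also $E|\theta_1|\ge\sqrt{2/(\pi d)}$ and $E|\mathbf X-\mathbf X'|\ge\sqrt d/3$, so $\Psi_{\mathrm{MC}}\ge0.13/m$. Hence $\rho\le5/R$. ∎

## 7 NUMERICAL VALUES OF THE BOUNDS

We made no attempt to optimize the constant in Theorem 2. In contrast, (19) and (20) are informative at practical sizes. The table lists the resulting upper bounds on $1/\rho$, rounded upward. They hold for every RQMC scheme, including shifted lattices and scrambled nets. They concern the linear responses of Section 6, not the reactor model of [11].

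| $d$ | $m=2^{12}$ | $m=2^{20}$ | bound used |
|---|---|---|---|
| 3 | 47.4 | 301 | (19) |
| 10 | 10.3 | 17.9 | (19) |
| 22 | 9.2 | 11.9 | (19) |
| 1000 | 4.8 | 5.6 | (20), with $k=3$ and $k=4$ |

If $d\to\infty$ with $m=o(d^k)$ for a fixed $k$, then (20) gives $\liminf\rho\ge a_k$. The limiting variance-reduction factor is thus at most $2$ for $m=o(d)$, at most $16/5$ for $m=o(d^2)$, and at most $256/63$ for $m=o(d^3)$.

## 8 CONCLUDING REMARKS

For fixed $p$ and $L\ge8$, the best worst-case gain over MC on $\mathcal W(L)$ has order $R(n)$ among nonadaptive estimators. A sample quantile on a randomized lattice attains it. This has two consequences for the design of experiments.

First, replication is cheap in high dimension. With equal weights, (2) shows that $R(rm)\asymp R(m)$ whenever $r\le\min\{m,2^d\}$. By Theorem 1, the pooled estimator keeps the optimal order throughout this range. This supports the choice in [11] of a large number of randomizations.

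Second, decaying weights cannot restore a polynomial gain that is uniform in the dimension. For $\gamma_j=j^{-a}$ and $d\ge\log_2(n+1)$, the optimal gain has order $(\log n)^{a+1/2}$, by Example 2. For any positive weights and any $D\le d$, we have $R(n)\le\sqrt D\,\lceil n^{1/D}\rceil/\gamma_D$. So no $\epsilon>0$ allows a worst-case MSE of $O(n^{-1-\epsilon})$ on $\mathcal W(L)$ in all dimensions.

Our lower bounds do not cover sequential sampling, or methods that use more than function values, such as conditioning [18]. The analogue of (1) for sequential methods is not addressed here, nor is the optimal order for normal inputs when $m>2^d$.
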